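\documentclass[a4paper,12pt,oneside,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{teor}{Theorem}[section]
\newtheorem{lem}[teor]{Lemma}
\newtheorem{cor}[teor]{Corollary}
\newtheorem{rem}[teor]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\EE}{\mathsf E}
\newcommand{\Phib}{\boldsymbol\Phi}
\newcommand{\bq}{{\bf q}}
\newcommand{\bm}{{\bf m}}
\newcommand{\bh}{{\bf h}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\sH}{\mathsf H}
\newcommand{\sX}{\mathsf X}
\newcommand{\sg}{\mathsf g}
\newcommand{\e}{\epsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title[The GREM envelope]{On the GREM envelope of TAP free energies with stationary Gaussian fields}
\author{Claude}
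\date{Autonomous unpublished manuscript}
\subjclass[2020]{60G15, 60F10, 82B44}
\keywords{Mean field spin glasses, generalized random energy models, quenched large deviations, Boltzmann-Gibbs and Parisi principles}

\begin{abstract}
The GREM approximation of TAP free energies replaces the local fields by hierarchically correlated variables. We allow instead any Gaussian fields on at most exponentially many configurations which are i.i.d.\ over the sites and symmetric in the configurations, for instance stationary on a finite abelian group. Along subsequences, such a model is governed by one family of GREMs, which does not depend on the Hamiltonian: its quenched entropy is the infimum of their entropies, and its TAP free energy is the infimum of their TAP free energies. For the hypercube no subsequence is needed, and the same family turns the Parisi formula of every mixed $p$-spin model without external field into an infimum of Derrida's formulas. The key is an exact concavity property in the inverse Parisi parameters.
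\end{abstract}
\maketitle

\section{Introduction}

In Derrida's Generalized Random Energy Models (GREMs) \cite{D,Dgrem} the free energy is found by the classical route: one maximizes energy plus entropy, under the constraint that no level of a tree runs out of entropy. The tree, however, is part of the definition. In a realistic spin glass it has to emerge, and it is not clear how much of such a model the GREMs can capture.

The Thouless-Anderson-Palmer (TAP) theory \cite{TAP} gives this question a concrete form. At a solution of the TAP equations of the Sherrington-Kirkpatrick (SK) model, the TAP free energy per spin depends only on the empirical measure $\nu$ of the local fields. It equals
\begin{equation}\label{tap}
\begin{aligned}
\Phib_{\rm TAP}[\nu]={}&\frac{\beta^2}{4}\Big[1-\Big(\int\tanh^2(h+\beta x)\,\nu(dx)\Big)^2\Big]\\
&+\int\Big(\log\cosh(h+\beta x)-\frac{\beta x}{2}\tanh(h+\beta x)\Big)\nu(dx).
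\end{aligned}
\end{equation}
Kistler, Schmidt and Sebastiani \cite{KSS} solved the model obtained by replacing the local fields with independent Gaussians. Sebastiani and Schmidt \cite{SS} did the same for GREM-like fields, building on the Perceptron GREM of Bolthausen and Kistler \cite{BK2}. In both cases the outcome is a Boltzmann-Gibbs principle, together with a dual formula of Parisi type.

What is lost by choosing the fields to be hierarchical? A hint comes from the \emph{nonhierarchical} GREMs of Bolthausen and Kistler \cite{BK1} and of Kistler and Sebastiani \cite{KS}. These are assembled from finitely many independent blocks, and their free energy is the minimum over the finitely many GREMs into which they can be coarse-grained. The proofs depend on the block structure, which is absent already for the linear field on the hypercube.

We show that an envelope principle of this kind needs no blocks. It holds for all Gaussian fields on at most exponentially many configurations which are i.i.d.\ over the sites and \emph{symmetric}, meaning that any two configurations are exchanged by a symmetry of the covariance. After passing to a subsequence, there is a family $\cG$ of GREMs such that the configurations with empirical measure close to $\nu$ have entropy
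\[
S(\nu)=\inf_{G\in\cG}S_G(\nu),
\]
where $S_G$ is the constrained entropy of \cite{BK2,SS}. This determines the free energy of every continuous functional. For \eqref{tap} the free energy is exactly the infimum over $\cG$ of the GREM approximations, and $\cG$ is the same for all $\beta$ and $h$.

There is also a consequence for the SK model itself. The family attached to the hypercube is built from one-dimensional integrals. Each of its members bounds the free energy of all mixed $p$-spin models in zero field from above, and these bounds are jointly sharp.

The reason is a convexity property. The free energy can be written as the infimum, over the Parisi parameters $(\bq,\bm)$, of an energy term plus an entropy term. For a GREM the entropy term can be taken \emph{linear} in the variables $1/m_k$. We prove that for a symmetric field it is \emph{concave}, homogeneous and nondecreasing in these variables, at every finite volume. Its tangent planes are therefore GREMs.

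\begin{rem}
The closest results on envelopes are \cite{BK1,KS}. Variational formulas for the Ising and spherical perceptrons were obtained in \cite{O1,O2}; see also \cite{CM} and the references there. In particular, for linear functionals on the hypercube the existence of the limit and a formula for it are not new, while the representation by GREMs is.

Boursier, Chen, Ho, Issa and Mourrat \cite{BCHIM} proved that the free energy of a transitive Gaussian model is concave in the covariance. This is essentially the case of Lemma \ref{hess} below in which $\bm$ stays fixed; the envelope needs $\bm$ to move. The idea of conditioning on a sampled configuration in order to apply the Brascamp-Lieb inequality comes from \cite{AL,BM}. We use it with two replicas.
\end{rem}

Section \ref{sdef} contains the definitions and the statements. The remaining sections contain the proofs.

\section{Definitions and results}\label{sdef}

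Fix $\Theta>0$. For each $N$, let $A_N$ be a nonempty family of at most $2^{\Theta N}$ unit vectors in some $\R^{d}$, $d=d_N$. With $g_1,g_2,\dots$ independent standard Gaussian vectors, set
\[
X_{\alpha,i}:=g_i\cdot\alpha,\qquad L_{N,\alpha}:=\frac1N\sum_{i=1}^N\delta_{X_{\alpha,i}},\qquad
f_N[\Phib]:=\frac1N\log\sum_{\alpha\in A_N}\exp N\Phib[L_{N,\alpha}].
\]
Every centered Gaussian field with unit variance and i.i.d.\ sites has this form. We call $\Phib$ \emph{admissible} if it is weakly continuous on each of the compact sets $\mathcal C_R:=\{\nu\in\mathcal M_1^+(\R):\int x^2d\nu\le R\}$. If $\Phib[\nu]=\int\varphi\,d\nu$ we write $f_N[\varphi]$.

We call $A_N$ \emph{symmetric} if any two of its elements are exchanged by a permutation of $A_N$ which preserves scalar products. Such a permutation is induced by an orthogonal map. Every stationary field on a finite abelian group is symmetric, by means of $x\mapsto\alpha+\alpha'-x$. This covers hierarchical and nonhierarchical Gaussian GREM fields, the Ising perceptron, mixed $p$-spin fields on the hypercube, and the restrictions of the last two to any linear code.

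By a \emph{GREM} we mean a pair $G=(\bq,\boldsymbol\Gamma)$, where $0=q_0<q_1<\dots<q_n=1$ and $\Gamma_1,\dots,\Gamma_n>0$. At level $k$ the tree has branching number $e^{N\Gamma_k}$, and the fields have law $\mu_k=\mathcal N(0,q_k-q_{k-1})$. Write $\mu=\bigotimes_k\mu_k$, let $\rho^{(k)}$ be the marginal of $\rho$ on the first $k$ coordinates, and let $H$ denote relative entropy. Put
\[
\begin{aligned}
\mathcal K_G&:=\big\{\rho\in\mathcal M_1^+(\R^n):\ H(\rho^{(k)}\mid\mu^{(k)})\le\Gamma_1+\dots+\Gamma_k\ \ \forall k\le n\big\},\\
S_G(\nu)&:=\sup\Big\{\sum_k\Gamma_k-H(\rho\mid\mu):\ \rho\in\mathcal K_G,\ x_1+\dots+x_n\text{ has law $\nu$ under }\rho\Big\},\\
f_G[\Phib]&:=\sup_\nu\ \{\Phib[\nu]+S_G(\nu)\},
\end{aligned}
\]
with $\sup\emptyset=-\infty$. The last line is the Boltzmann-Gibbs principle for the limiting free energy of $G$, see \cite[Theorem 2.1]{SS}.

For $\bm\in\Delta:=\{0<m_1\le\dots\le m_n\le1\}$, define $P_\varphi(\bq,\bm):=\varphi_0(0)$ through $\varphi_n=\varphi$ and $\varphi_{k-1}(x)=m_k^{-1}\log\int e^{m_k\varphi_k(x+y)}\mu_k(dy)$. By \cite{BK2} or \cite[Theorem 2.2]{SS}, for bounded continuous $\varphi$,
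\begin{equation}\label{BK}
f_G[\varphi]=\inf_{\bm\in\Delta}\Big\{P_\varphi(\bq,\bm)+\sum_{k=1}^n\frac{\Gamma_k}{m_k}\Big\}.
\end{equation}

We now define the quantity which plays the role of $\sum_k\Gamma_k/m_k$ for a general field. Given $0=h_0\le h_1\le\dots\le h_{n-1}$ and a standard Gaussian vector $g$, let
\[
F_{n-1}(y):=\frac1{m_n}\log\sum_{\alpha\in A_N}e^{m_ny\cdot\alpha},\qquad
F_{k-1}(y):=\frac1{m_k}\log\E\, e^{m_kF_k(y+\sqrt{N(h_k-h_{k-1})}\,g)},
\]
and
\begin{equation}\label{ent}
\begin{aligned}
\psi(\bm,\bh)&:=\frac{F_0(0)}N-\frac{m_nh_{n-1}}2,\\
\cE_N(\bq,\bm)&:=\sup_{\bh}\Big\{\psi(\bm,\bh)+\frac12\sum_{k<n}(m_{k+1}-m_k)h_kq_k\Big\}.
\end{aligned}
\end{equation}
Since $m^{-1}\log\sum_\alpha e^{my\cdot\alpha}$ decreases in $m$, induction gives
\begin{equation}\label{coer}
\psi(\bm,\bh)\le\frac{\Theta\log2}{m_1}-\frac12\sum_{k<n}(m_{k+1}-m_k)h_k .
\end{equation}
Hence $0\le\cE_N\le\Theta\log2/m_1$. We call $(A_N)$ \emph{convergent} if $\cE_N(\bq,\bm)$ has a limit $\cE(\bq,\bm)$ for all $n$ and all rational $(\bq,\bm)$. Every sequence has a convergent subsequence. The \emph{envelope} of a convergent sequence is
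\[
\cG:=\Big\{G=(\bq,\boldsymbol\Gamma):\ \bq\text{ rational},\ \sum_k\frac{\Gamma_k}{m_k}\ge\cE(\bq,\bm)\ \text{ for all rational }\bm\in\Delta\Big\}.
\]
Our main result is the following.

\begin{teor}[Boltzmann-Gibbs principle]\label{gibbs}
Let $(A_N)$ be symmetric and convergent. Almost surely, for all admissible $\Phib$,
\begin{equation}\label{main}
\lim_{N\to\infty}f_N[\Phib]=\sup_\nu\Big\{\Phib[\nu]+\inf_{G\in\cG}S_G(\nu)\Big\}.
\end{equation}
Suppose moreover that $\Phib[\nu]=\Phi(\int\varphi\,d\nu)+\int f\,d\nu$, with $\Phi:\R\to\R$ concave and differentiable, and $\varphi,f$ continuous of at most linear growth. (This includes $\Phib_{\rm TAP}$.) Then
\begin{equation}\label{main2}
\lim_{N\to\infty}f_N[\Phib]=\inf_{G\in\cG}f_G[\Phib].
\end{equation}
\end{teor}

Theorem \ref{gibbs} rests on two results. The first one produces the GREMs.

\begin{teor}[Concavity principle]\label{conc}
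Let $A_N$ be symmetric and fix $\bq$. On the set $\{0<m_1<\dots<m_n\}$, the function $\cE_N(\bq,\cdot)$ is concave, nondecreasing and homogeneous of degree one in $(1/m_1,\dots,1/m_n)$. For each $\bm$ in this set there are $\Gamma_1,\dots,\Gamma_n\ge0$, given by \eqref{Gam} below, such that
\[
\cE_N(\bq,\bm)=\sum_k\frac{\Gamma_k}{m_k},\qquad\cE_N(\bq,\bm')\le\sum_k\frac{\Gamma_k}{m'_k}\quad\forall\,\bm'\in\Delta .
\]
\end{teor}

\begin{teor}[Parisi principle]\label{parisi}
Let $(A_N)$ be symmetric and convergent, and let $\varphi$ be smooth with compact support. Then
\[
\lim_{N\to\infty}\E f_N[\varphi]=\inf\ \{P_\varphi(\bq,\bm)+\cE(\bq,\bm)\},
\]
where the infimum runs over all $n$ and all rational $(\bq,\bm)$. It may be restricted to strictly increasing $\bm$.
\end{teor}

For the hypercube $A_N=N^{-1/2}\{-1,1\}^N$, the recursion defining $\cE_N$ factorizes over the coordinates. It reduces to a one-dimensional recursion started from $m_n^{-1}\log2\cosh(m_nx)$, so $\cE_N$ does not depend on $N$. Let $\cG_{\rm cube}$ be the corresponding envelope.

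\begin{cor}\label{sk}
Let $\xi(x)=\sum_{p\ge2}\beta_p^2x^p$ with $\sum_p2^p\beta_p^2<\infty$. Let $H_N$ be the centered Gaussian field on $\{-1,1\}^N$ with covariance $N\xi(\sigma\cdot\sigma'/N)$. Then
\[
\lim_{N\to\infty}\frac1N\E\log\sum_\sigma e^{H_N(\sigma)}
=\inf_{G\in\cG_{\rm cube}}\ \inf_{\bm\in\Delta}\ \sum_{k}\Big(\frac{m_k}2\big(\xi(q_k)-\xi(q_{k-1})\big)+\frac{\Gamma_k}{m_k}\Big).
\]
\end{cor}

The inner infimum is the free energy of Derrida's GREM with entropies $\Gamma_k$ and variances $\xi(q_k)-\xi(q_{k-1})$.

\begin{rem}
The members of $\cG$ are not coarse-grainings of $A_N$, and they may have more than $|A_N|$ configurations. We do not claim that the infima are attained. Theorem \ref{gibbs} assumes independence over the sites, as do \cite{KSS,SS}, so it is not a statement about the actual solutions of the TAP equations. Corollary \ref{sk} concerns the actual SK and mixed $p$-spin models.
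\end{rem}

\section{The Boltzmann-Gibbs principle: proof of Theorem \ref{gibbs}}\label{sgibbs}

We take Theorems \ref{conc} and \ref{parisi} for granted and begin with linear functionals. Set $\Lambda(\varphi):=\inf_{G\in\cG}f_G[\varphi]$. For smooth $\varphi$ with compact support we claim that
\begin{equation}\label{lin}
\Lambda(\varphi)=\inf\{P_\varphi(\bq,\bm)+\cE(\bq,\bm)\}.
\end{equation}
The inequality $\ge$ follows from the definition of $\cG$ and from \eqref{BK}, where rational $\bm$ suffice by continuity. Conversely, fix rational $(\bq,\bm)$ with $\bm$ strictly increasing. The vectors $\boldsymbol\Gamma$ given by Theorem \ref{conc} are bounded in $N$. Take a limit point and add $\delta>0$ to each entry. This gives $G\in\cG$ with $f_G[\varphi]\le P_\varphi(\bq,\bm)+\cE(\bq,\bm)+\delta\sum_k1/m_k$, which proves \eqref{lin}.

By Theorem \ref{parisi}, McDiarmid's inequality and the Borel-Cantelli lemma,
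\begin{equation}\label{lin2}
f_N[\varphi]\to\Lambda(\varphi)\quad\text{almost surely.}
\end{equation}
This extends, simultaneously, to all continuous $\varphi$ with $|\varphi(x)|\le C(1+|x|)$ for some $C$. Indeed, by a union bound, almost surely all the $L_{N,\alpha}$ eventually lie in a fixed $\mathcal C_R$. Also, $\mu\in\mathcal K_G$, and $H(\rho\mid\mu)\ge\frac14\int x^2d\nu-\frac12\log2$ in the definition of $S_G(\nu)$. So the supremum defining $f_G[\varphi]$ may be restricted to some $\mathcal C_{R'}$, with $R'$ depending on $C$ but not on $G$. It remains to approximate $\varphi$ locally uniformly, with a common linear bound, from a countable set of smooth functions with compact support.

The function $\Lambda$ is convex, by \eqref{lin2}. For bounded $\chi$, the second derivative of $t\mapsto P_{\varphi+t\chi}(\bq,\bm)$ is the sum of the variances of the martingale increments of $\chi$ under a tilted measure, weighted by $m_k\le1$; compare \eqref{der} below. It is thus at most $\|\chi\|_\infty^2$. Taking infima in \eqref{BK}, we get
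\[
\Lambda(\varphi+t\chi)+\Lambda(\varphi-t\chi)-2\Lambda(\varphi)\le t^2\|\chi\|^2_\infty .
\]
Therefore $\Lambda$ is Gateaux differentiable on $C_b(\R)$.

An exponentially tight family of laws on a locally convex space, whose limiting logarithmic moment generating function is finite and Gateaux differentiable, satisfies the large deviation principle with the Legendre transform as rate function \cite[Corollary 4.6.14]{DZ}. We apply this, for fixed disorder, to the law of $L_{N,\alpha}$ with $\alpha$ uniform in $A_N$. Varadhan's lemma on $\mathcal C_R$ gives $\lim f_N[\Phib]=\sup_\nu\{\Phib[\nu]+S(\nu)\}$, where
\[
S(\nu)=\inf_{\varphi\in C_b}\Big\{\Lambda(\varphi)-\int\varphi\,d\nu\Big\}=\inf_{G\in\cG}\ \inf_{\varphi\in C_b}\Big\{f_G[\varphi]-\int\varphi\,d\nu\Big\}.
\]
As $\mathcal K_G$ is compact and convex, $S_G$ is concave and upper semicontinuous. The inner infimum is therefore $S_G(\nu)$, and \eqref{main} follows.

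For \eqref{main2}, let $\nu^*$ be a maximizer in \eqref{main}. Put $u=\int\varphi\,d\nu^*$ and $\varphi^*=\Phi'(u)\varphi+f$. Since $S$ is concave, the first order condition shows that $\nu^*$ also maximizes $\int\varphi^*d\nu+S(\nu)$. Hence
\[
\lim f_N[\Phib]=\Phi(u)-u\Phi'(u)+\inf_{G\in\cG}f_G[\varphi^*]\ge\inf_{G\in\cG}f_G[\Phib],
\]
because $\Phi$ lies below its tangent at $u$. The reverse inequality follows from $S\le S_G$. \qed

\section{The concavity principle: proof of Theorem \ref{conc}}\label{sconc}

In this section $0<m_1<\dots<m_n$. Let $a_k=\sqrt{N(h_k-h_{k-1})}$ and $Y_k=\sum_{i\le k}a_i\sg_i$, with $\sg_i\in\R^d$. We shorten $F_k=F_k(Y_k)$ and set
\[
F_n:=Y_{n-1}\cdot\alpha,\qquad\ell_k:=m_k(F_k-F_{k-1}).
\]
Let $\EE$ be the expectation under the law of $(\sg_1,\dots,\sg_{n-1},\alpha)$ which has density $\exp\sum_k\ell_k$ with respect to the product of standard Gaussian measures and counting measure. Let $\cF_k$ be generated by the first $k$ of these $n$ variables. Then $M_k:=\EE[\alpha\mid\cF_k]=\nabla F_k$. The numbers $\gamma_k:=\EE|M_k|^2$ are nondecreasing, and $\gamma_n=1$.

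For any real numbers $\lambda_l$,
\begin{equation}\label{grad}
\nabla_{\sg_i}\sum_l\lambda_l(F_l-F_{l-1})=a_i\Big(\lambda_iM_i+\sum_{l>i}\lambda_l(M_l-M_{l-1})\Big).
\end{equation}
Gaussian integration by parts, with $\lambda_l=m_l$, gives
\begin{equation}\label{ibp}
\frac{\partial F_0}{\partial a_i}=\EE\,\sg_i\cdot\alpha=a_i\Big(m_i\gamma_i+\sum_{l>i}m_l(\gamma_l-\gamma_{l-1})\Big),\qquad
\frac{\partial\psi}{\partial h_k}=-\frac{m_{k+1}-m_k}2\,\gamma_k .
\end{equation}

\begin{lem}\label{hess}
Let $A_N$ be symmetric. Consider a curve of parameters along which all $1/m_k$ and all $c_k:=(m_{k+1}-m_k)h_k$ are affine, and each $a_k$ is either positive or identically zero. Then $\ddot\psi\le0$.
\end{lem}

\begin{proof}
Put $\lambda_k=\dot m_k/m_k$ and $\omega_k=\dot F_k+\lambda_k(F_k-F_{k-1})$. Differentiating the recursion twice, and using that $1/m_k$ is affine, we find
\begin{equation}\label{der}
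\dot F_{k-1}=\EE[\omega_k\mid\cF_{k-1}],\qquad\ddot F_{k-1}=\EE[\ddot F_k\mid\cF_{k-1}]+m_k\Var(\omega_k\mid\cF_{k-1}).
\end{equation}
The variables $\omega_k-\dot F_{k-1}$ are the martingale increments of $\omega:=\dot F_n+\sum_l\lambda_l(F_l-F_{l-1})$. With $v_j:=\EE\Var(\omega\mid\cF_j)$ and $m_0:=0$, summation by parts gives
\begin{equation}\label{sec}
\ddot F_0=\sum_i\ddot a_i\,\EE\,\sg_i\cdot\alpha+\sum_{j=0}^{n-1}(m_{j+1}-m_j)v_j .
\end{equation}

To bound $v_j$, take two replicas which share $\sg_1,\dots,\sg_j$ and are conditionally independent afterwards. Primes refer to the second one. Their joint log-density is
\[
\sum_l\ell_l+\sum_{l>j}\ell_l'=m_n(F_n+F_n')-\sum_{l=0}^{n-1}(m_{l+1}-m_l)F_l-\sum_{j<l<n}(m_{l+1}-m_l)F'_l-m_{j+1}F_j .
\]
For fixed $(\alpha,\alpha')$ this is concave in the Gaussian vectors, since $F_n,F_n'$ are linear and the other $F_l,F_l'$ are convex. By the Brascamp-Lieb inequality \cite{BL}, the conditional law given $(\alpha,\alpha')$ satisfies the Poincar\'e inequality with constant one.

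The function $\EE[\omega-\omega'\mid\alpha,\alpha']$ is antisymmetric. It is also invariant under the symmetries of $A_N$, one of which exchanges $\alpha$ and $\alpha'$. It therefore vanishes, and $2v_j=\EE(\omega-\omega')^2\le\EE|\nabla(\omega-\omega')|^2$. In other words,
\begin{equation}\label{poin}
v_j\le\sum_{i\le j}\EE\big|\nabla_{\sg_i}\omega-\EE[\nabla_{\sg_i}\omega\mid\cF_j]\big|^2+\sum_{i>j}\EE|\nabla_{\sg_i}\omega|^2 .
\end{equation}
By \eqref{grad} we have the orthogonal decomposition
\[
\nabla_{\sg_i}\omega=(\dot a_i+a_i\lambda_i)M_i+\sum_{l>i}(\dot a_i+a_i\lambda_l)(M_l-M_{l-1}).
\]
The term with index $l\ge i$ contributes to \eqref{poin} exactly when $j<l$. Its total weight in \eqref{sec} is thus $m_l$. Since $1/m_l$ is affine,
\[
m_l(\dot a_i+a_i\lambda_l)^2+m_la_i\ddot a_i=\tfrac12(m_la_i^2)\ddot{\phantom{x}} .
\]
Combining this with \eqref{ibp} and \eqref{sec}, we see that $\ddot F_0$ is at most the second derivative of
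\[
\frac12\sum_ia_i^2\Big(m_i\gamma_i+\sum_{l>i}m_l(\gamma_l-\gamma_{l-1})\Big)=\frac N2\Big(m_nh_{n-1}-\sum_{k<n}c_k\gamma_k\Big),
\]
computed with the $\gamma_k$ held fixed. Hence $\ddot\psi\le-\frac12\sum_k\ddot c_k\gamma_k=0$.
\end{proof}

We now prove the theorem. Let $O(\bm,\bh)=\psi+\frac12\sum_kc_kq_k$ be the function maximized in \eqref{ent}. Its domain need not be convex in the coordinates of Lemma \ref{hess}, so we first locate the maximizers. By \eqref{ibp}, $\partial O/\partial h_k$ has the sign of $q_k-\gamma_k$. By symmetry $\alpha$ is uniform under $\EE$, so $\gamma_0$ does not depend on the parameters.

Let $j<n$ be the largest index with $q_j\le\gamma_0$. Lowering $h_1,\dots,h_j$ to zero does not decrease $O$, and we keep them at zero from now on. By \eqref{coer} the supremum is attained, and the maximizers are bounded locally uniformly in $\bm$. Every maximizer satisfies
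\[
0<h_{j+1}<\dots<h_{n-1},\qquad\text{and hence}\qquad\gamma_k=q_k\quad(j<k<n).
\]
Indeed, in a maximal block $0<h_k=\dots=h_l$ with $k<l$ we may raise $h_l$ or lower $h_k$. This forces $q_l\le\gamma_l=\gamma_k\le q_k$, which is false. Similarly, if $h_l$ is the last vanishing entry, then $q_l\le\gamma_l=\gamma_0$, so $l\le j$.

Fix $\bm$. By Lemma \ref{hess} the maximizers form a compact convex set in the coordinates $(c_k)_{k>j}$, and we have just seen that it lies in the interior of the domain. Choose a convex neighborhood of this set which is compactly contained in the interior. For $\bm'$ near $\bm$, it still lies in the domain and contains the maximizers. Near $\bm$, therefore, $\cE_N$ is a partial supremum of a concave function on a convex set. It is locally concave in $(1/m_k)_k$, hence concave. Homogeneity follows from $O(\bm/t,t^2\bh)=t\,O(\bm,\bh)$.

If $\bh$ is a maximizer, the smooth function $O(\cdot,\bh)$ touches the concave function $\cE_N(\bq,\cdot)$ from below at $\bm$. So $\cE_N$ is differentiable there. By \eqref{der}, with $h_n:=h_{n-1}$,
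\begin{equation}\label{Gam}
\Gamma_k:=\frac{\partial\cE_N}{\partial(1/m_k)}=\frac{m_k^2}2(h_kq_k-h_{k-1}q_{k-1})-\frac{\EE\,\ell_k}N .
\end{equation}
For $k<n$, the Gaussian logarithmic Sobolev inequality gives $\EE\ell_k\le\frac12m_k^2a_k^2\gamma_k=\frac12m_k^2a_k^2q_k$. Also $\ell_n\le0$. Thus $\Gamma_k\ge\frac12m_k^2h_{k-1}(q_k-q_{k-1})\ge0$ for all $k$.

By homogeneity the tangent plane at $\bm$ is $\sum_k\Gamma_k/m_k'$. The resulting inequality extends to all $\bm'\in\Delta$, because $\cE_N$ is lower semicontinuous. \qed

\section{The Parisi principle: proof of Theorem \ref{parisi}}\label{sparisi}

A general symmetric field has no spins on which to run a cavity argument, so we only add sites $i$. The upper bound follows Mourrat's contact point argument \cite{M}. The lower bound interpolates in the manner of Guerra \cite{G} and ends with Gronwall's inequality, as in Talagrand's proof \cite{T}. In place of Talagrand's two-replica bound we use a barrier of GREM type.

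\subsection{Preliminaries}
For a nondecreasing $z:[0,1]\to[0,1]$, let $z^{-1}(u)=\inf\{q:z(q)>u\}$, with $\inf\emptyset=1$. Let $\varphi_z$ solve
\[
\partial_q\varphi_z+\tfrac12\big(\partial_x^2\varphi_z+z(\partial_x\varphi_z)^2\big)=0,\qquad\varphi_z(1,\cdot)=\varphi,
\]
and put $P_\varphi(z)=\varphi_z(0,0)$. We identify $(\bq,\bm)$ with the function equal to $m_k$ on $[q_{k-1},q_k)$. Let $d\sX_q=z\,\partial_x\varphi_z\,dq+dB_q$ with $\sX_0=0$, and let $p(q)=\E\,\partial_x\varphi_z(q,\sX_q)^2$.

The following facts are standard \cite{AC1,JT}. The first two $x$-derivatives of $\varphi_z$ are bounded uniformly in $z$. The function $p$ is nondecreasing, uniformly Lipschitz, and depends continuously on $z$. The derivative of $P_\varphi$ in a direction $\delta z$ is $\frac12\int p\,\delta z\,dq$, and $\E\varphi(\sX_1)=P_\varphi(z)+\frac12\int zp\,dq$. Since $\int_a^1(1-z)\,dq=\sup_u\int_u^1(z^{-1}-a)$, we deduce that
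\begin{equation}\label{mono}
P_\varphi(z_1)-P_\varphi(z_2)\le C\sup_a\int_a^1(z_1-z_2)\le C\sup_u\int_u^1(z_2^{-1}-z_1^{-1}).
\end{equation}

We need the same objects in $\R^d$, as in \cite[Sections 2--4]{BM}. Let $r$ be a Lipschitz increasing function on an interval $[s_-,s_+]$, with $r(s_-)=0$; we call it a \emph{clock}. Let $\zeta:[s_-,s_+]\to[0,1]$ be nondecreasing. Let $N_t$ be an independent Poisson variable of mean $tN$, and let $F$ solve
\begin{equation}\label{F}
\partial_sF+\frac{Nr'}2\big(\Delta F+\zeta|\nabla F|^2\big)=0,\qquad F(s_+,y)=\log\sum_\alpha\exp\Big(y\cdot\alpha+\sum_{i\le N_t}\varphi(X_{\alpha,i})\Big).
\end{equation}
A \emph{path} is a bounded nondecreasing function $h:[0,1)\to[0,\infty)$. For a fixed $\e\in(0,\frac12]$, the quantity
\[
\psi_t(h):=\frac1{\e N}\log\E\,e^{\e F(s_-,0)}-\frac{r(s_+)}2
\]
depends on $(r,\zeta)$ only through the path $h(u)=r(\zeta^{-1}(u))$, where now $\inf\emptyset=s_+$. If $m_n=1$, and $h$ equals $0$ on $[0,m_1)$ and $h_k$ on $[m_k,m_{k+1})$, then $\psi_0(h)=\psi(\bm,\bh)$.

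The \emph{branch} of $F$ is defined in three steps. We tilt the disorder by $e^{\e F(s_-,0)}$. We run $dY=N\zeta\nabla F\,dr+\sqrt N\,dB_r$ from the origin. We then sample $\alpha$ from the Gibbs measure in the field $Y_{s_+}$. Write $\EE$ for the expectation and $\cF_s$ for the $\sigma$-field of the disorder and of $Y$ up to time $s$. By It\^o's formula, $M_s:=\nabla F(s,Y_s)=\EE[\alpha\mid\cF_s]$, and
\begin{equation}\label{ito}
dF(s,Y_s)=\tfrac N2\zeta|M_s|^2dr+\sqrt N\,M_s\cdot dB_r .
\end{equation}
The function $\gamma(s)=\EE|M_s|^2$ is continuous and nondecreasing. The first variation of $\psi_t$ is
\begin{equation}\label{var}
\tfrac12\int\gamma\,\delta\zeta\,dr\quad\text{at fixed clock, or equivalently}\quad-\tfrac12\int_0^1\gamma(\zeta^{-1}(u))\,\delta h(u)\,du .
\end{equation}
In particular $\psi_t$ is nonincreasing and $L^1$-Lipschitz in $h$. For symmetric fields $\psi_0$ is concave in $h$, by Lemma \ref{hess} and approximation.

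Along the branch, $\nabla^2F$ has drift $-N\zeta(\nabla^2F)^2dr=-\zeta\,d\langle M\rangle$, and its final value is the Gibbs covariance of $\alpha$. If $\zeta\ge\e$, then $\nabla^2F\ge\e\Cov(\alpha\mid\cF_s)$. With $\|\cdot\|$ the Hilbert-Schmidt norm, we obtain the estimate familiar from stochastic localization \cite{E}:
\begin{equation}\label{pin}
\EE\int\|\Cov(\alpha\mid\cF_s)\|^2dr\le\frac1{\e^2N}.
\end{equation}

\begin{lem}\label{steps}
\begin{itemize}
\item[(i)] If $z=(\bq,\bm)$, then $\psi_0(h)+\frac12\int hz^{-1}\le\cE_N(\bq,\bm)$ for every path $h$.
\item[(ii)] For any $z$ and $k\in\mathbb N$ there is $z_k=(\bq,\bm)$, with entries in $\mathbb Z/k$ and $m_1<\dots<m_n=1$, such that $z_k^{-1}\le z^{-1}$ and $\int(z^{-1}-z_k^{-1})\le4/k$. Moreover, $\cE_N(\bq,\bm)$ is the supremum of $\psi_0(h)+\frac12\int hz_k^{-1}$ over the paths which vanish wherever $z_k^{-1}$ does.
\end{itemize}
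\end{lem}

\begin{proof}
(i) Replace $h$ by $0$ on $[0,m_1)$, and by its average $h_k$ on each $[m_k,m_{k+1})$, where $m_{n+1}=1$. This leaves $\int hz^{-1}$ unchanged. By \eqref{var} and Chebyshev's inequality for monotone functions, it does not decrease $\psi_0$. Now bound $\log\sum e^{y\cdot\alpha}$ by $m_n^{-1}\log\sum e^{m_ny\cdot\alpha}$ and integrate out level $n$. The terms containing $h_n$ cancel, and what remains is the expression in \eqref{ent}.

(ii) Round both the argument and the value of $z^{-1}$ down to $\mathbb Z/k$, cap the value at $1-1/k$, and set it to zero on $[0,1/k)$. The last claim follows from (i) and \eqref{ent}.
\end{proof}

The next lemma describes the effect of one additional site.

\begin{lem}\label{clt}
Fix $n$. For each $N$, let $\cF_1\subset\dots\subset\cF_{n+1}$ be $\sigma$-fields and $M_j$ be $\cF_j$-measurable vectors with $|M_j|\le1$. Assume that $D_j:=\EE[(M_{j+1}-M_j)^{\otimes2}\mid\cF_j]$ satisfies $\EE\|D_j\|\to0$ for $1\le j\le n$. Let $g$ be an independent standard Gaussian vector, and put $x_j=g\cdot M_j$ and $Q_j=\max_{i\le j}|M_i|^2$. Then:
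\begin{itemize}
\item[(i)] $M_i\cdot M_j-Q_{\min(i,j)}\to0$ in probability.
\item[(ii)] Let $\chi=\chi_N$ be uniformly bounded and equicontinuous on compact sets. Up to an error which vanishes in $L^2$, the variable $x_{j+1}$ in $\EE[\chi(Q_j,x_j,Q_{j+1},x_{j+1})\mid\cF_j,g]$ may be replaced by $x_j+\sqrt{Q_{j+1}-Q_j}\,Z$, with $Z$ an independent standard Gaussian.
\end{itemize}
\end{lem}

\begin{proof}
Let $\delta_j=M_{j+1}-M_j$. For $i\le j$ we have $\EE(M_i\cdot\delta_j)^2\le\EE\|D_j\|$. Thus $M_i\cdot M_j=|M_i|^2+o(1)$, and $|M_j|^2\ge|M_i|^2-o(1)$. This is (i).

For (ii), write the square of the error by means of two copies which are conditionally independent given $\cF_j$. We have $\EE(\delta_j\cdot\delta_j')^2=\EE\|D_j\|^2\to0$. Given the vectors, $(x_j,g\cdot\delta_j,g\cdot\delta_j')$ is therefore Gaussian with covariance $\operatorname{diag}(Q_j,Q_{j+1}-Q_j,Q'_{j+1}-Q_j)+o(1)$. The expectations of the four terms in the square agree up to $o(1)$, and they cancel.
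\end{proof}

We set $x_0=Q_0=0$. In what follows we shift $\varphi$ by bounded constants, possibly depending on $N$. This shifts $f_N[\varphi]$ and $P_\varphi$ by the same amount and does not change $p$.

\subsection{The upper bound}

\begin{lem}\label{upper}
Let $z\ge\e$ and $P_\varphi(z)=0$. Suppose that $\psi_0(h)+\frac12\int hz^{-1}\le\Xi$ for all paths which vanish on $[0,\e)$. Then, for such paths,
\[
\psi_t(h)+\tfrac12\int hz^{-1}\le\Xi+o(1).
\]
The error is uniform in $t\in[0,1]$, in $z$ and $\Xi$, and in $h$ bounded by a fixed constant.
\end{lem}

\begin{proof}
Fix a large $k$. Let $\delta=1/k$ and $u_j=\e+(1-\e)j/(k+1)$. Consider $m_1,\dots,m_k$ with $|m_j-u_j|\le\delta/10$, put $m_{k+1}=1$, and let $0=h_0<h_1<\dots<h_k$. Write $h^{\bm}$ for the path equal to $0$ on $[0,m_1)$ and to $h_j$ on $[m_j,m_{j+1})$. Define
\[
J:=\psi_t(h^{\bm})+\frac12\int h^{\bf u}z^{-1}-\delta h_k-\sum_j\frac{\delta^4}{h_j-h_{j-1}}-B\sum_j\Big(\frac1{m_j}-\frac1{u_j}\Big)^2-C_0\delta t .
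\]
We show that $J\le\Xi$ for large $N$, if $C_0=C_0(\varphi)$ and $B=B(\delta,\varphi)$ are large. This suffices, because a bounded path as in the statement is within $O(\delta)$ in $L^1$ of some $h^{\bf u}$ with increments at least $\delta^2$.

Suppose that $\sup J>\Xi$. We have $|\psi_t-\psi_0|\le C$ and $\int|h^{\bm}-h^{\bf u}|\le\delta h_k/10$. So the supremum is attained at a point with $t>0$, $h_k\le C/\delta$ and $h_j-h_{j-1}\ge\delta^4/C$, and with $\bm$ in the interior of its range. We use the branch at this point, with clock $r(s)=s$. Put $\gamma_j=\gamma(h_j)$ for $j\ge1$, and $\gamma_j=0$ for $j\le0$. Stationarity in $h_j-h_{j-1}$ gives
\begin{equation}\label{foc}
\sum_{l\ge j}(m_{l+1}-m_l)\gamma_l\ge\int_{u_j}^1z^{-1}-2\delta .
\end{equation}

The second derivative of $\psi_t$ in $1/m_j$ is at most $2B$. Apply \eqref{der}, treating the disorder as an initial level with exponent $\e$. It shows that this derivative is at least $\e\Var(\ell_j)/N$, where $\ell_j/m_j$ is the increment of $F$ along the branch over $[h_{j-1},h_j]$. By \eqref{ito}, the average of $|M_s|^2$ over this interval concentrates around its mean, which is at least $\gamma_{j-1}$.

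By \eqref{pin} we can choose $s_j\in(h_{j-1},h_j)$ such that Lemma \ref{clt} applies to $M_{s_1},\dots,M_{s_k},\alpha$. Average the inequality $|M_{s_{j+1}}|^2\ge|M_s|^2+2M_s\cdot(M_{s_{j+1}}-M_s)$ over $s\in[h_{j-1},h_j]$, and use \eqref{pin} again. We find that $Q_j\ge\gamma_{j-2}-\delta$ for all $j$, with probability tending to one. On this event the function
\[
z_+(q):=\max\{m_{j+1}:\ 0\le j\le k,\ \gamma_{j-2}-\delta\le q\}
\]
is at least $m_{j+1}$ on $[Q_j,1]$. Moreover $z_+^{-1}\ge\gamma_{j-2}-\delta$ on $[m_j,m_{j+1})$. Hence \eqref{foc} and \eqref{mono} give $P_\varphi(z_+)\le C\delta$.

Let $T_s$ be the change in $F(s,\cdot)$ caused by one more site with vector $g$, evaluated at $Y_s$. Put $T_{s_{k+1}}:=\varphi(g\cdot\alpha)$. By the recursion and Jensen's inequality,
\[
T_{s_j}\le\frac1{m_{j+1}}\log\EE\big[e^{m_{j+1}T_{s_{j+1}}}\mid\cF_{s_j},g\big].
\]
If $z_+\ge m$ on $[q,q']$, then $m^{-1}\log\E\exp m\varphi_{z_+}(q',x+\sqrt{q'-q}\,Z)\le\varphi_{z_+}(q,x)$. Lemma \ref{clt}(ii) and backward induction now give $T_{s_j}\le\varphi_{z_+}(Q_j,x_j)+o(1)$ in probability. Given $\cF_{s_1}$, the variable $x_1$ is centered Gaussian with variance $Q_1$. All these variables being bounded,
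\[
\frac1\e\log\EE\,e^{\e T_0}\le\frac1{m_1}\log\EE\,e^{m_1T_{s_1}}\le P_\varphi(z_+)+o(1).
\]
Therefore $\partial_t\psi_t=(\EE e^{\e T_0}-1)/\e\le2C\delta+o(1)$. For $C_0>2C$ this contradicts $\partial_tJ\ge0$.
\end{proof}

Take $z=(\bq,\bm)$, $\e=\min(m_1,\frac12)$, $t=1$ and $h=0$. Lemmas \ref{steps}(i) and \ref{upper}, with Jensen's inequality and $\E|N_1-N|\le\sqrt N$, give
\[
\limsup_{N\to\infty}\E f_N[\varphi]\le P_\varphi(\bq,\bm)+\cE(\bq,\bm).
\]

\subsection{The lower bound: choice of the order parameter}
Fix $\e$. We replace $A_N$ by the symmetric family of the vectors $(\sqrt{1-\e}\,\alpha,\sqrt{\e/N}\,\sigma)$, $\sigma\in\{-1,1\}^N$, each counted with weight $2^{-N}$. Since $\varphi$ is Lipschitz and $\E\max_\alpha\sum_i|X_{\alpha,i}|=O(N)$, and likewise for $\sigma$, this changes $\E f_N[\varphi]$ by $O(\sqrt\e)$. Until Subsection \ref{concl}, all objects refer to this enlarged family.

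Let $s_-=\e-1$ and $s_+=2$. We only use $\zeta\ge\e$ and clocks with $\e\le r'\le C_1$, where $C_1$ depends on $\varphi$ alone. At $t=0$ there is then $c=c(\e,\varphi)\in(0,\frac12)$ such that
\begin{equation}\label{slope}
\gamma(s')-\gamma(s)\ge c(s'-s)\qquad(s<s').
\end{equation}
Indeed, \eqref{F} factorizes over the coordinates of $\sigma$. For each of them the second derivative of $F$ is at least $\e$ times the conditional variance. The variance of $\sigma_i$ is bounded below on average, since the final field on $\sigma_i$ has bounded second moment.

Let $\mathcal Z$ be the set of nondecreasing $(1-c)$-Lipschitz functions $\zeta$ on $[s_-,2]$ with $\zeta=\e$ on $[s_-,\e]$ and $\zeta(2)=1$. For $\zeta\in\mathcal Z$, the function $q(s):=s-\zeta(s)$ maps $[s_-,2]$ onto $[-1,1]$. The relation $z(q(s))=\zeta(s)$ defines a $1/c$-Lipschitz function $z$. We extend the associated $p$ by $p(q)=(1+q)p(0)$ for $q<0$. In integrals over $s$, the letters $q$ and $p$ stand for $q(s)$ and $p(q(s))$. Define the clocks
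\[
r_t(s):=(1-t)\,p(q(s))+\e(s-s_-),
\]
and let $h^t$ be the path of $(r_t,\zeta)$.

\begin{lem}\label{fix}
There is $\zeta\in\mathcal Z$ with the following property at $t=0$. On the support of $d\zeta$ we have $\gamma=q$, and $D(s):=\int_{s_-}^s(\gamma-q)\,dr_0$ equals its maximum $D^*$.
\end{lem}

\begin{proof}
Given a clock $r$, minimize $\psi_0+\frac14\int(s-\zeta)^2dr$ over nondecreasing $\zeta$ with values in $[\e,1]$. As in \cite{AC1}, $\psi_0$ is convex in $\zeta$. This is because $F(2,\cdot)$ is convex, and $F(s_-,0)$ is the supremum over adapted $b$ of
\[
\E\Big[F\Big(2,\sqrt NB_{r(2)}+N\int\zeta b\,dr\Big)-\frac N2\int\zeta|b|^2dr\Big].
\]
So the minimizer is unique and, by compactness, it depends continuously on $r$.

View $d\zeta$ as a measure of mass $1-\e$ on $[s_-,2]$. By \eqref{var}, this measure is carried by the maximum points of $s\mapsto\int_{s_-}^s(\gamma-q)\,dr$, where $q=s-\zeta$. The point $s_-$ is not a maximum point, as $q<0$ near it. At an interior maximum point,
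\[
s-\zeta(s-)\le\gamma(s)\le s-\zeta(s+).
\]
If $s=2$ is a maximum point, the left inequality and $\gamma\le1$ give $\zeta(2-)=\gamma(2)=1$. Thus $\zeta$ is continuous, and $\zeta(s)=s-\gamma(s)$ on the support of $d\zeta$. By \eqref{slope} and $\gamma\ge0$, the minimizer belongs to $\mathcal Z$.

The map which sends $\zeta\in\mathcal Z$ to the minimizer for its clock $r_0$ is therefore a continuous self-map of a compact convex set. Schauder's theorem gives a fixed point.
\end{proof}

Fix this $\zeta$, and shift $\varphi$ so that $P_\varphi(z)=0$. By concavity, \eqref{var} and Lemma \ref{fix}, the hypothesis of Lemma \ref{upper} holds with
\[
\Xi:=\psi_0(h^0)+\tfrac12\int h^0z^{-1}.
\]
So $\Omega(t):=\psi_t(h^t)+\frac12\int r_tq\,d\zeta-\Xi$ satisfies $\Omega(0)=0$ and $\Omega(t)\le o(1)$. Our goal is
\begin{equation}\label{goal}
\Omega(1)\ge-o(1).
\end{equation}

\subsection{The lower bound: a barrier}
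Fix $\eta>0$. Let $K=2/\e$ and $\theta(v)=K\eta\log(1+e^{v/\eta})$. Then $0\le\theta'\le K$, $0\le\theta''\le K/\eta$, and
\begin{equation}\label{theta}
\theta(v)-\frac{\zeta'}\zeta\,v\ge\frac12\theta(v).
\end{equation}
In this subsection $C$ depends on $\e$ and $\varphi$, but not on $\eta$ or $N$. Terms $o(1)$ vanish as $N\to\infty$ for fixed $\eta$, uniformly in $t$.

We add a scalar coordinate $x$ to $y$. Let $U$ and $V$ solve, on $\R^{d+1}$,
\[
\begin{aligned}
\partial_sU+\frac{Nr_t'}2\big(\Delta U+|\nabla U|^2+\zeta^2(1+q)\big)&=\frac{\zeta'}\zeta\,U,\\
\partial_sV+\frac{Nr_t'}2\big(\Delta V+|\nabla V|^2+\zeta^2(1+q)\big)&=N\theta(V/N),
\end{aligned}
\]
both with final value $F(2,y)+x-Nb_t$. The constant $b_t$ is chosen below. After a time change these are semilinear heat equations. The maximum principle bounds the gradients, so the solutions exist globally, have bounded spatial derivatives of all positive orders, and are differentiable in parameters. The first equation is \eqref{F} in another form:
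\begin{equation}\label{U}
U=\zeta(s)\Big(F(s,y)+x+\frac N2\int_s^2\zeta(2+q)\,dr_t-Nb_t\Big).
\end{equation}
The second says that $e^V$ solves an equation of Fisher-KPP type. Such equations describe branching Brownian motions \cite{DS}, that is, continuous versions of the GREM.

Put $\bar U(t)=N^{-1}\log\E e^{U(s_-,0)}$, and define $\bar V(t)$ likewise. Set
\[
\sH(q):=\frac12\int_{-1}^qz^2p,\qquad\pi(s):=\frac{p\,(1+q)}2,\qquad b_t:=b_0+t\Big(\E\varphi(\sX_1)-2\int\zeta\,d\pi\Big),
\]
with $b_0$ such that $\bar U(0)=-\e^2D^*/2$. We have $\frac12\int\zeta p\,dq=\E\varphi(\sX_1)+\sH(0)/\e$. Using this, \eqref{U} and an integration by parts, we get $\bar U(t)=\bar U(0)+t\sH(0)+\e\,\Omega(t)$. We shall control
\[
w(t):=\bar U(0)+t\sH(0)-\bar V(t),
\]
which satisfies
\begin{equation}\label{gap}
\bar U(t)-\bar V(t)=w(t)+\e\,\Omega(t)\le w(t)+o(1).
\end{equation}

From now on $\EE$ refers to the branch of $V$. The disorder is tilted by $e^{V(s_-,0)}$, the process is $dY=N\nabla V\,dr_t+\sqrt N\,dB_{r_t}$, and $\alpha$ is sampled at the end. Along the branch, put
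\[
v_s=\frac{V(s,Y_s)}N,\qquad\kappa_s=\exp\Big(-\int_{s_-}^s\theta'(v)\Big)\in[e^{-3K},1],\qquad d\vartheta=-d\kappa=\kappa\,\theta'(v)\,ds .
\]
Differentiating the equation gives
\begin{equation}\label{dV}
\begin{aligned}
d\nabla V&=\theta'\nabla V\,ds+\sqrt N\,\nabla^2V\,dB_{r_t},\\
d\nabla^2V&=\big(\theta'\nabla^2V+N^{-1}\theta''(\nabla V)^{\otimes2}\big)ds-N(\nabla^2V)^2dr_t+\text{martingale}.
\end{aligned}
\end{equation}
By the first line, $\kappa_s\nabla V=\EE[\kappa_2(\alpha,1)\mid\cF_s]$ and $\EE\int\|\nabla^2V\|^2ds\le C/N$. In particular we may write $\nabla V=m_s(M_s,1)$, with $e^{-3K}\le m_s\le1$ and $|M_s|\le1$. Furthermore,
\[
\Cov(\kappa_2(\alpha,1)\mid\cF_s)=\EE\Big[\kappa_2^2\nabla^2V(2,Y_2)+N\int_s^2\kappa^2(\nabla^2V)^2dr_t\ \Big|\ \cF_s\Big].
\]
By $\kappa^2\le\kappa$ and the second line of \eqref{dV}, this is at most $\kappa_s\nabla^2V$ plus a nonnegative matrix of trace $o(1)$. Hence
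\begin{equation}\label{pin2}
\EE\int\|\Cov(\kappa_2(\alpha,1)\mid\cF_s)\|^2ds=o(1),\qquad\EE\int|m_s-\hat m_s|\,ds=o(1),
\end{equation}
where $\hat m_s:=\kappa_2/\kappa_s$. The second estimate is the last coordinate of the first.

The next lemma shows that the barrier pins the overlap $|M_s|^2$ wherever it acts.

\begin{lem}\label{barrier}
We have $U\ge V$, $w(0)\le C\eta+o(1)$, and
\begin{equation}\label{control}
\EE\int(m_s-\zeta)^2ds+\EE\int(|M_s|^2-q)^2d\vartheta\le Cw(t)+o(1).
\end{equation}
\end{lem}

\begin{proof}
Let $W=U-V$, which vanishes at $s=2$. Along the branch of $V$, from any starting point, $W/\zeta$ has drift
\[
-\frac N\zeta\Big(\frac{r_t'}2|\nabla W|^2+\theta(v)-\frac{\zeta'}\zeta v\Big).
\]
By \eqref{theta}, $W\ge0$. Next, $\partial_xW=\zeta-m$, and Jensen's inequality gives $\EE W(s_-,0)\le N(\bar U-\bar V)$. Therefore
\begin{equation}\label{c1}
\EE\int\big((m_s-\zeta)^2+\theta(v_s)\big)ds\le C(\bar U-\bar V).
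\end{equation}

Put $e_s=|\nabla V|^2-\zeta^2(1+q)\in[-2,2]$. Then $dv=(\frac12r_t'e+\theta(v))ds+N^{-1/2}\nabla V\cdot dB_{r_t}$. By \eqref{dV}, the drift of $e$ is at least $-C$, and its martingale part is $2\sqrt N\,\nabla^2V\nabla V\cdot dB_{r_t}$. By It\^o's formula, the drift of $\theta(v)e$ is at least
\[
\tfrac12r_t'\,\theta'(v)e^2-C\theta(v)-C\|\nabla^2V\|-C/(\eta N).
\]
We have $e_{s_-}\ge0$ because $q(s_-)=-1$, and $e_2=|M_2|^2-1\le0$. The expected total drift is thus nonpositive, and \eqref{c1} gives $\EE\int e^2d\vartheta\le C(\bar U-\bar V)+o(1)$. Since
\[
e=\zeta^2(|M|^2-q)+(m^2-\zeta^2)(1+|M|^2),
\]
the bound \eqref{control} follows from \eqref{c1} and \eqref{gap}.

Finally let $t=0$, and consider instead the process with drift $N\nabla U\,dr_0$. Its $y$-component is the branch of $F$. As $W\ge0$ and $\theta$ increases, the drift of $W$ is now at least $-N\theta(U/N)+\zeta'U/\zeta$. Hence $w(0)$ is at most the expectation of
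\begin{equation}\label{w0}
\int\Big(\theta(U/N)-\frac{\zeta'}\zeta\,\frac UN\Big)ds .
\end{equation}
By \eqref{ito}, \eqref{U} and Lemma \ref{fix}, the mean of $U/N$ at time $s$ is
\[
\frac{\zeta(s)}2\Big(\int_{s_-}^s\zeta\,dD-\e D^*\Big)=\frac{\zeta(s)^2}2\big(D(s)-D^*\big).
\]
This is nonpositive, and it vanishes on the support of $d\zeta$.

Given $\alpha$, the branch of $F$ has a density proportional to $\exp(Y_2\cdot\alpha-\int F(s,Y_s)\,d\zeta)$ with respect to its driftless law. This density is log-concave, so the Brascamp-Lieb inequality gives $\Var(F(s,Y_s)\mid\alpha)\le Nr_0(s)$. By symmetry the conditional mean does not depend on $\alpha$. Thus $U/N$ concentrates, and \eqref{w0} has expectation at most $3\theta(0)+o(1)$.
\end{proof}

Let $T_s$ now denote the change in $V(s,\cdot)$ caused by one more site with vector $g$, evaluated along the branch. By comparison, $|T_s|\le\|\varphi\|_\infty$.

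\begin{lem}\label{cav}
We have
\[
\log\EE\,e^{T_{s_-}}\ge\sH(0)+\big(\E\varphi(\sX_1)-\sH(1)\big)\EE\kappa_2-\EE\int\sH(|M_s|^2)\,d\vartheta-o(1).
\]
\end{lem}

\begin{proof}
Fix $\tau>0$. Choose $s_-=s_0<s_1<\dots<s_{n+1}=2$, with mesh at most $\tau$ and $n=n(\tau)$, such that the covariance in \eqref{pin2} is $o(1)$ at $s_1,\dots,s_n$. We have $M_s=\EE[\kappa_2\alpha\mid\cF_s]/\EE[\kappa_2\mid\cF_s]$, and for $s\ge s_1$ the denominator equals $\kappa_2+o(1)$. So Lemma \ref{clt} applies to $M_{s_1},\dots,M_{s_n},\alpha$. For the same reason, $Q_j\le|M_s|^2+o(1)$ in probability for $s\ge s_j$.

Let $\rho(q,x,q',x')$ be the density of the transition kernel of $\sX$ with respect to the Brownian one. By Girsanov's theorem it is the Brownian bridge expectation of
\[
\exp\Big(z(q')\varphi_z(q',x')-z(q)\varphi_z(q,x)-\int_q^{q'}\varphi_z\,dz\Big).
\]
So $\log\rho$ is uniformly bounded. As $z$ is $1/c$-Lipschitz, it is also equicontinuous on compact sets. Put $\rho_j=\rho(Q_{j-1},x_{j-1},Q_j,x_j)$. Put $\bar\rho_1=\EE\rho_1=1$, and $\bar\rho_j=\EE[\rho_j\mid\cF_{s_{j-1}},g]$ for $j\ge2$. By Lemma \ref{clt}(ii), $\bar\rho_j\to1$. Let $\EE^*$ be the expectation after tilting by $\prod_{j\le n+1}\rho_j/\bar\rho_j$.

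This tilt changes the law of the disorder and of $g$, gives $B$ a drift $\lambda$, and changes the final sampling of $\alpha$. Under $\EE^*$ the drift of $\kappa T$ is
\[
\kappa\big(\sqrt N\,\nabla T\cdot\lambda-\tfrac N2|\nabla T|^2\big)dr_t+o(1)\,ds\le\tfrac12\kappa|\lambda|^2dr_t+o(1)\,ds .
\]
Apply the Donsker-Varadhan inequality to $\log\EE e^{T_{s_-}}$, and to $T_2$, which is the logarithm of the Gibbs average of $e^{\varphi(g\cdot\alpha)}$. All the entropy costs are nonnegative, and $\kappa$ decreases. The chain rule for relative entropy therefore yields
\[
\log\EE\,e^{T_{s_-}}\ge\EE^*\Big[\kappa_2\,\varphi(x_{n+1})-\sum_{j=1}^{n+1}\kappa_{s_{j-1}}\log\frac{\rho_j}{\bar\rho_j}\Big]-o(1).
\]

Replace each $\bar\rho_j$ by $1$ and integrate over $g$ first. By Lemma \ref{clt}(i), the tilted law of $(x_j)_j$ is then asymptotically that of $(\sX_{Q_j})_j$, with $\sX$ independent of the branch. The relative entropy of $\sX$ on $[q,q']$ is $\sH(q')-\sH(q)$, and observing only the endpoints decreases it. The right side above is thus at least
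\[
\E\varphi(\sX_1)\,\EE\kappa_2-\EE\sum_j\kappa_{s_{j-1}}\big(\sH(Q_j)-\sH(Q_{j-1})\big)-o(1).
\]
Summing by parts, the last sum is at most
\[
\kappa_2\sH(1)-\sH(0)+\sum_{j=0}^n(\kappa_{s_j}-\kappa_{s_{j+1}})\sH(Q_j)+C\tau .
\]
Use $Q_j\le|M_s|^2+o(1)$ on $[s_j,s_{j+1}]$, and let $\tau\to0$.
\end{proof}

We can now prove \eqref{goal}. Differentiating in the Poisson intensity, in the clock and in the final value, we get
\[
\bar V'(t)=\big(\EE e^{T_{s_-}}-1\big)-\frac12\EE\int\kappa\big(\Delta V+|\nabla V|^2+\zeta^2(1+q)\big)dp-\frac{db_t}{dt}\,\EE\kappa_2 .
\]
The final value of $\Delta V+|\nabla V|^2$ is $2$. So \eqref{dV} gives
\[
\EE\,\kappa_s(\Delta V+|\nabla V|^2)=2\EE\kappa_2-\EE\int_s^2|\nabla V|^2d\vartheta+o(1).
\]
The total mass of $dp$ is $\pi(2)$. With Lemma \ref{cav} and $x-1\ge\log x$, we obtain $-w'(t)\ge\EE R-o(1)$, where
\[
\begin{aligned}
R:={}&\int\Big(\frac p2\,m^2(1+|M|^2)-\sH(|M|^2)\Big)d\vartheta-\frac12\int\kappa\,\zeta^2(1+q)\,dp\\
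&+\kappa_2\Big(2\int\zeta\,d\pi-\sH(1)-\pi(2)\Big).
\end{aligned}
\]
The derivative $\sH'$ is Lipschitz, and $\sH'(q)=\zeta^2p/2$. Replacing $|M|^2$ by $q$ in the first integrand therefore costs at most $C(|M|^2-q)^2+C(m-\zeta)^2$, which is controlled by \eqref{control}. By \eqref{pin2} we may then replace $m$ by $\hat m$. Now $\kappa=\kappa_2/\hat m$ and $d\vartheta=\kappa_2\,d\hat m/\hat m^2$, so that
\[
\begin{gathered}
\int\pi\hat m^2d\vartheta=\kappa_2\Big(\pi(2)-\int\hat m\,d\pi\Big),\\
\int\sH(q)\,d\vartheta+\frac12\int\kappa\,\zeta^2(1+q)\,dp=\kappa_2\Big(\int\frac{\zeta^2}{\hat m}\,d\pi-\sH(1)\Big).
\end{gathered}
\]
After the two replacements, $R$ becomes $-\kappa_2\int(\hat m-\zeta)^2\hat m^{-1}d\pi$. Using \eqref{control} and \eqref{pin2} once more, we arrive at
\[
w'(t)\le Cw(t)+o(1).
\]
Gronwall's inequality and Lemma \ref{barrier} give $w(1)\le C\eta+o(1)$. By \eqref{gap} and $U\ge V$, we have $\e\,\Omega(1)\ge-w(1)$. Since $\eta$ is arbitrary, \eqref{goal} follows.

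\subsection{Conclusion}\label{concl}
Here the constants in $O(\cdot)$ depend only on $\varphi$ and $\Theta$. As $r_1\le3\e$, \eqref{goal} gives $\psi_1(0)\ge\psi_1(h^1)\ge\Xi-2\e-o(1)$. McDiarmid's inequality and the exponential moments of $|N_1-N|$ give $\psi_1(0)\le\E f_N[\varphi]+O(\e)+o(1)$. Undoing the shift of $\varphi$ and the enlargement, we find for the original field
\[
\E f_N[\varphi]\ge P_\varphi(z)+\Xi-O(\sqrt\e)-o(1).
\]

Let $\psi_0$ refer to the original field again. By factorization and \eqref{var}, its analogue for the enlarged family is at least $\psi_0((1-\e)h)-\frac\e2\int h$. Hence
\[
\psi_0((1-\e)h)+\tfrac12\int h\,(z^{-1}-\e)\le\Xi
\]
for all paths vanishing on $[0,\e)$. Apply Lemma \ref{steps}(ii), with $k=\lceil1/\e\rceil$, to the function whose inverse is $(z^{-1}-\e)_+$. The resulting $(\bq,\bm)$ satisfies $\cE_N(\bq,\bm)\le\Xi$. By \eqref{mono} it also satisfies $P_\varphi(\bq,\bm)\le P_\varphi(z)+O(\e)$.

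This pair depends on $N$, but it ranges over a fixed finite set of rational parameters with $\bm$ strictly increasing. Letting $N\to\infty$ and then $\e\to0$ proves the lower bound, and with it Theorem \ref{parisi}. \qed

\section{The SK model: proof of Corollary \ref{sk}}

Let $\psi_0$ and $\cE$ refer to the hypercube. In our notation, the Parisi formula \cite{G,T,P} states that the limiting free energy is the minimum over $z$ of
\[
\mathcal P(z)=\psi_0(h_z)+\frac12\int h_z\,z^{-1}+\frac12\int z\,d\xi,\qquad h_z:=\xi'\circ z^{-1}.
\]
For $z=(\bq,\bm)$, Lemma \ref{steps}(i) gives $\mathcal P(z)\le\cE(\bq,\bm)+\frac12\int z\,d\xi$. So every $G\in\cG_{\rm cube}$ yields an upper bound.

For the converse we may assume $\xi\ne0$. Let $z$ be the minimizer. By the self-consistency condition for Parisi measures \cite{AC2}, the mean squared magnetization at time $q$ equals $q$ on the support of $dz$. In view of \eqref{var}, the gradient of $\psi_0$ at $h_z$ is then $-\frac12z^{-1}$. By concavity, $h_z$ maximizes $\psi_0(h)+\frac12\int hz^{-1}$. The approximations $z_k=(\bq,\bm)$ of Lemma \ref{steps}(ii) therefore satisfy
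\[
\cE(\bq,\bm)+\frac12\int z_k\,d\xi\le\mathcal P(z)+\frac{2\xi'(1)}k .
\]
Take $\boldsymbol\Gamma$ from Theorem \ref{conc} at $(\bq,\bm)$, and increase its entries by an arbitrarily small amount. This gives a member of $\cG_{\rm cube}$ for which $\sum_j\Gamma_j/m_j$ is arbitrarily close to $\cE(\bq,\bm)$. Letting $k\to\infty$ concludes the proof. \qed

\end{document}
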